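# An Elementary Proof of the Sparse Reconstruction Threshold for Well-Conditioned Correlated Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis Pursuit recovers a $K$-sparse vector in $\mathbb R^N$ from $M$ linear measurements by minimizing the $\ell_1$ norm. For Gaussian designs with $E[H_{ia}H_{jb}]=\frac1M C_{ij}D_{ab}$ and $D_{aa}=1$, Ramezanali, Mitra and Sengupta used replicas to predict a transition at $M\sim2\psi_K(\mathbf D)K\log(N/M)$, assuming informally that $\mathbf D$ is close to the identity. We prove both sides of this law for random supports and signs, nonsingular $\mathbf C$, $K\to\infty$ and $K/N\to0$, when the eigenvalues of $\mathbf D$ lie between a positive constant and $(N/K)^{o(1)}$. In that range $\psi_K\to1$. The same proof gives the threshold for a class of low-rank perturbations, including matrices for which the law holds with $\psi_K$ bounded away from one. Some restriction is necessary, since the law is false for equicorrelated variables. Up to constant factors, it holds whenever the least eigenvalue of $\mathbf D$ is bounded below. The proof consists of a count of facets and an annealed average over a lattice.**

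***Index Terms*—Compressed sensing, correlated designs, phase transition, Basis Pursuit.**

## I. Introduction

A sparse signal $\mathbf x_0\in\mathbb R^N$ can often be retrieved from $M\ll N$ measurements $\mathbf{Hx}_0$ by choosing the solution of least $\ell_1$ norm. If $\mathbf H$ has independent standard Gaussian entries and the signal has $K\ll N$ nonzero components, this procedure passes from failure to success at $M\sim2K\log(N/M)$. The known proofs use the angles of polytopes [2], Gordon's comparison inequality [3], [4], or conic integral geometry [5]. An elementary argument gives the weaker sufficient condition $M\gtrsim2K\log N$ [6].

Less is known in closed form for correlated columns. Wainwright [7] treated support recovery by LASSO, on the scale $K\log(N-K)$. For well-conditioned covariances and proportional dimensions, Celentano, Montanari and Wei [8] characterized LASSO through fixed point equations, and Huang [9] obtained a variational formula for the phase boundary by message passing. In the very sparse limit, Ramezanali, Mitra and Sengupta [1, Eq. (26)] predicted

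$$M\sim2\psi_K(\mathbf D)\,K\log(N/M),\qquad \psi_K(\mathbf D)=E_A\Big[\frac1K\operatorname{tr}\mathbf D_A^{-1}\Big],\tag{1}$$

where $\mathbf D_A$ is the principal submatrix of the column covariance on a random $K$-set $A$. Their derivation is not rigorous, and we know of no earlier proof.

The abstract of [1] asks only that $D_{aa}=1$. In that generality (1) cannot be proved, because it fails for one of the two examples in [1]. The derivation, however, assumes that $\mathbf D$ is close to the identity, in an unspecified sense. We prove (1) under a precise and mild form of this assumption. We also correct the formula for a larger class that contains both examples.

The shortest other route we know is to invoke the transition theorem of [5] and then estimate a statistical dimension from both sides. The proof below needs no such theorem, no Gaussian comparison or concentration theorem, and no duality. Its two devices have earlier sources:

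- Failure comes from a ball inside the convex hull of the signed columns. Such inclusions go back to Gluskin [10] and are used in compressed sensing as the quotient property [11]. The union bound over facets is in the style of [12]; see [13] for a recent use with independent Gaussian points.
- Success comes from random rounding to a lattice. This is the form of Maurey's empirical method [14] developed for $\ell_1$ penalties by Barron and coworkers [15], [16].

The quantities being balanced are analogues of Bellec's noise barrier and large signal bias [17]. Our contribution is to combine these devices so that they meet at the sharp constant for correlated designs.

*Outline of the Paper:* Section II gives the model and the results. Section III proves one criterion for failure and one for success, for a fixed signal and any positive definite covariance. Section IV evaluates them in the very sparse limit and treats examples. The average over signals is carried out in the Appendix.

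## II. Problem Formulation

Let $\mathbf H$ be a centered Gaussian $M\times N$ matrix with $E[H_{ia}H_{jb}]=\frac1MC_{ij}D_{ab}$, where $\mathbf C$ and $\mathbf D$ are positive definite. *Recovery* means that $\mathbf x_0$ is the unique minimizer of $\|\mathbf x\|_1$ subject to $\mathbf{Hx}=\mathbf{Hx}_0$. This depends on $\mathbf H$ only through its kernel. We may therefore multiply by $\sqrt M\,\mathbf C^{-1/2}$ and assume that the rows of $\mathbf H$ are independent $\mathcal N(0,\mathbf D)$ vectors. Adding rows can only help recovery.

The signal is independent of $\mathbf H$. Its support $A$ is a uniform $K$-subset, its nonzero entries have independent uniform signs, and their magnitudes are arbitrary. Sign symmetry is also used in [1, Eq. (21)]. Table I collects the notation.

**TABLE I: Notation.**

| Symbol | Description |
|---|---|
| $\rho$, $L$ | $K/N$ and $\log(N/K)$ |
| $\mathbf s$ | $\operatorname{sgn}(\mathbf x_0)\in\{0,\pm1\}^N$ |
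| $\mathbf h_a$ | Column $a$ of $\mathbf H$ |
| $\Phi(x)$ | Standard Gaussian upper tail |
| $\chi^2_M$ | Chi-square variable with $M$ degrees of freedom |
| $o_P(1)$ | A term tending to zero in probability |

All limits are along sequences with $K\to\infty$ and $\rho\to0$, at arbitrary rates. By a diagonal argument this includes the order used in [1], where $N\to\infty$ first. We call $M_*$ *the threshold* if, for every fixed $\epsilon\in(0,1)$, the probability of recovery tends to one for $M\ge(1+\epsilon)M_*$ and to zero for $M\le(1-\epsilon)M_*$.

**Assumption A.** We have $\mathbf D=\mathbf S+\mathbf R$, where $\mathbf R\succeq0$ has rank $r=o(K)$. For some fixed $\kappa\in(0,\frac12]$ and some $\beta=\rho^{-o(1)}\ge1$,

$$\kappa\mathbf I\preceq\mathbf S\preceq\beta\mathbf I,\qquad S_{aa}\le1,\qquad |S_{ab}|\le(1-\kappa)S_{bb}\quad(a\ne b).$$

The last condition is automatic if $\mathbf S$ is diagonal. It is also automatic if $\mathbf S$ has unit diagonal, because $1-|S_{ab}|$ is then an eigenvalue of a principal submatrix.

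**Theorem 1 (Threshold).** *Under Assumption A, define $\tau>0$ by*

$$\sum_a e^{-\tau^2/2S_{aa}}=K.\tag{2}$$

*Then the threshold is $M_*=\psi_K(\mathbf D)K\tau^2$, and $\psi_K(\mathbf D)=\frac1N\sum_aS_{aa}^{-1}+o(1)$.*

These are the counterparts of Eqs. (23) and (25) of [1], with $S_{aa}$ in place of $D_{aa}$ in the latter.

**Corollary 1 (The predicted law).** *Let $D_{aa}=1$. Suppose that Assumption A holds, with $S_{aa}=1$ for at least a fixed positive fraction of the indices. Then $\psi_K(\mathbf D)\ge1$, and the threshold satisfies*

$$M_*\sim2\psi_K(\mathbf D)K\log(N/K)\sim2\psi_K(\mathbf D)K\log(N/M_*).$$

*In particular, this holds for every $\mathbf D$ with unit diagonal and eigenvalues in $[\kappa,\rho^{-o(1)}]$, and in that case $\psi_K(\mathbf D)\to1$.*

The abstract of [1] omits the factor 2, so its claim can also be read as an order of magnitude. That reading needs only a lower bound on the spectrum.

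**Theorem 2 (Order of magnitude).** *Let $D_{aa}=1$ and $\mathbf D\succeq\kappa\mathbf I$ for a fixed $\kappa\in(0,1]$. Then $1\le\psi_K(\mathbf D)\le1/\kappa$. For each fixed $\epsilon\in(0,1)$, the probability of recovery tends to one if $M\ge(1+\epsilon)2KL/\kappa$, and to zero if $M\le(1-\epsilon)2\kappa KL$.*

## III. Basis Pursuit with a Correlated Design Matrix

In this section the signal is fixed. For $a\notin U$, let $v(a|U)$ be the variance of coordinate $a$ of an $\mathcal N(0,\mathbf D)$ vector, given its coordinates in $U$. Equivalently, with $\mathbf e_a$ the $a$th basis vector,

$$v(a|U)=\min_{\operatorname{supp}\mathbf c\subseteq U}(\mathbf e_a-\mathbf c)^\top\mathbf D(\mathbf e_a-\mathbf c).\tag{3}$$

**Proposition 1 (Failure).** *Let $M\le N$, $t>0$ and $Q=\mathbf s_A^\top\mathbf D_A^{-1}\mathbf s_A$. Suppose that for every $M$-set $U$ there are distinct indices $a_1,a_2,\dots\notin U$ with*

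$$\sum_j2\Phi(t/\sqrt{v_j})\ge F,\qquad v_j=v\big(a_j\,\big|\,U\cup\{a_1,\dots,a_{j-1}\}\big).$$

*Then the probability of recovery is at most*

$$P(\chi_M^2\ge t^2Q)+(2eN/M)^Me^{-F}.$$

*Proof.* Let $\mathcal P$ be the convex hull of the points $\pm\mathbf h_a$. Almost surely, any $M$ columns are linearly independent. If $\mathcal P$ does not contain the centered Euclidean ball of radius $t$, it has a facet in a hyperplane $\mathbf q^\top\mathbf x=1$ with $\|\mathbf q\|_2>1/t$. This $\mathbf q$ satisfies $|\mathbf q^\top\mathbf h_a|\le1$ for all $a$. It is determined by $M$ equations $\mathbf q^\top\mathbf h_a=\pm1$, $a\in U$. There are $2^M\binom NM\le(2eN/M)^M$ choices of $U$ and the signs.

Fix one choice. Reveal the columns in $U$, which determine $\mathbf q$, and suppose that $\|\mathbf q\|_2>1/t$. Then reveal $\mathbf h_{a_1},\mathbf h_{a_2},\dots$ in turn. Given the past, $\mathbf q^\top\mathbf h_{a_j}$ is Gaussian with variance at least $v_j/t^2$. Whatever its mean, it lies in $[-1,1]$ with probability at most $1-2\Phi(t/\sqrt{v_j})$. The product of these bounds is at most $e^{-F}$. So $\mathcal P$ contains the ball except with probability $(2eN/M)^Me^{-F}$.

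Let $\mathbf y$ equal $\mathbf D_A^{-1}\mathbf s_A$ on $A$ and zero elsewhere. Then $\mathbf s^\top\mathbf y=Q$, and $\|\mathbf{Hy}\|_2^2/Q$ has the law $\chi^2_M$. Suppose that this variable is below $t^2Q$ and that $\mathcal P$ contains the ball. Then $\mathbf{Hy}=\mathbf{Hw}$ for some $\mathbf w$ with $\|\mathbf w\|_1\le\|\mathbf{Hy}\|_2/t<Q$. For small $\lambda>0$,

$$\|\mathbf x_0-\lambda\mathbf y+\lambda\mathbf w\|_1\le\|\mathbf x_0\|_1-\lambda Q+\lambda\|\mathbf w\|_1<\|\mathbf x_0\|_1,$$

so recovery fails. ∎

For the other direction we bound an optimum by a partition function on a lattice, whose mean factorizes exactly. The rounding idea is that of [14]–[16].

**Lemma 1 (Annealed bound).** *Let $\mathbf X$ be a fixed matrix whose columns have Euclidean norm at most one. Let $t_a\ge2$, and let $\mathbf g$ be standard Gaussian. Then*

$$\Gamma=\sup_{\mathbf w}\Big\{\mathbf g^\top\mathbf{Xw}-\tfrac12\|\mathbf{Xw}\|_2^2-\sum_at_a|w_a|\Big\}$$

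*is nonnegative and satisfies $E\,\Gamma\le4\sum_ae^{-t_a^2/2}$.*

*Proof.* Taking $\mathbf w=0$ gives $\Gamma\ge0$. For $\mathbf v$ in the lattice $\prod_at_a\mathbb Z$, put

$$f(\mathbf v)=\mathbf g^\top\mathbf{Xv}-\tfrac12\|\mathbf{Xv}\|_2^2-\tfrac12\sum_at_a|v_a|,\qquad Z=\sum_{\mathbf v}e^{f(\mathbf v)}.$$

Given $\mathbf w$, round its coordinates independently to adjacent lattice values, with $Ev_a=w_a$. Then $E|v_a|=|w_a|$ and $\operatorname{Var}v_a\le t_a|w_a|$. Hence

$$E\|\mathbf{Xv}\|_2^2\le\|\mathbf{Xw}\|_2^2+\sum_at_a|w_a|.$$

The expression in braces is therefore at most the mean of $f(\mathbf v)$ over the rounding, and so at most $\log Z$. Now average over $\mathbf g$. Since $E\exp(\mathbf g^\top\mathbf{Xv}-\frac12\|\mathbf{Xv}\|_2^2)=1$,

$$EZ=\prod_a\sum_{n\in\mathbb Z}e^{-t_a^2|n|/2}=\prod_a\Big(1+\frac2{e^{t_a^2/2}-1}\Big)\le\exp\Big(4\sum_ae^{-t_a^2/2}\Big).$$

Jensen's inequality gives the claim. ∎

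**Proposition 2 (Success).** *Let the rows of $\mathbf H$ have covariance $\mathbf S\succ0$. Let $\mathbf z$ be a fixed vector with $\mathbf z_A=\mathbf s_A$ and $|z_a|<1$ off $A$, and put $Q=\mathbf z^\top\mathbf S^{-1}\mathbf z$. Suppose that $t>0$ and $0<\delta<\frac15$ satisfy*

$$K\le\delta M,\qquad t^2Q\le(1-5\delta)^2M,\qquad t_a:=\frac{t(1-|z_a|)}{\sqrt{S_{aa}}}\ge2\quad(a\notin A).$$

*Then the probability of failure is at most*

$$Ne^{-\delta^2M/2}+\frac{2+4\sum_{a\notin A}e^{-t_a^2/2}}{\delta^2M}.$$

*Proof.* Put

$$\mathbf g=\mathbf{HS}^{-1}\mathbf z/\sqrt Q,\qquad\mathbf H'=\mathbf H-\mathbf{gz}^\top/\sqrt Q.$$

Computing covariances shows that $\mathbf g$ is standard Gaussian and independent of $\mathbf H'$. Each column $\mathbf h'_a$ has independent entries of variance $S_{aa}-z_a^2/Q\le S_{aa}$. Let $\mathbf P$ project onto the orthogonal complement of the columns $\mathbf h'_a$, $a\in A$. Its rank is at least $(1-\delta)M$.

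The Chernoff bound $P(\chi_M^2>(1+\delta)^2M)\le e^{-\delta^2M/2}$ and Chebyshev's inequality show that

$$\|\mathbf h_a'\|_2\le\ell_a:=(1+\delta)\sqrt{MS_{aa}}\ \text{ for all }a,\qquad\|\mathbf{Pg}\|_2^2\ge(1-2\delta)M,\tag{4}$$

except with probability $Ne^{-\delta^2M/2}+2/(\delta^2M)$.

Suppose that (4) holds and recovery fails. Then some nonzero $\mathbf u\in\ker\mathbf H$ satisfies

$$0\ge\|\mathbf x_0+\mathbf u\|_1-\|\mathbf x_0\|_1\ge\mathbf z^\top\mathbf u+\sum_{a\notin A}(1-|z_a|)|u_a|.$$

The last sum is positive, because the columns of $\mathbf H$ in $A$ are almost surely linearly independent. We can thus rescale $\mathbf u$ so that $\mathbf z^\top\mathbf u=-\sqrt Q$. This gives

$$\mathbf H'\mathbf u=\mathbf g,\qquad\sum_{a\notin A}(1-|z_a|)|u_a|\le\sqrt Q.$$

Let $\mathbf X$ have columns $\mathbf{Ph}'_a/\ell_a$ for $a\notin A$, and take $w_a=\delta\ell_au_a$. Then $\mathbf{Xw}=\delta\mathbf{Pg}$ and $\sum_at_a|w_a|\le\delta(1+\delta)t\sqrt{MQ}$. The supremum in Lemma 1 therefore satisfies

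$$\Gamma\ge\delta M\big[(1-\tfrac\delta2)(1-2\delta)-(1+\delta)(1-5\delta)\big]\ge\delta^2M.$$

The matrix $\mathbf X$ depends only on $\mathbf H'$. Condition on any $\mathbf H'$ satisfying the first part of (4), and apply Lemma 1 and Markov's inequality. ∎

## IV. Extreme Sparse Limit

Both propositions compare $M$ with $t^2Q$. The next lemma, proved in the Appendix, shows that their two values of $Q$ agree to leading order.

**Lemma 2 (Average over signals).** *Under Assumption A, $\psi_K(\mathbf D)=\frac1N\sum_aS_{aa}^{-1}+o(1)$. Moreover, there is a vector $\mathbf z$, depending on $\mathbf s$, with $\mathbf z_A=\mathbf s_A$ and $|z_a|\le1-\kappa$ off $A$, such that both $\mathbf z^\top\mathbf S^{-1}\mathbf z$ and $\mathbf s_A^\top\mathbf D_A^{-1}\mathbf s_A$ equal $(1+o_P(1))K\psi_K(\mathbf D)$.*

*Proof of Theorem 1.* Since $\kappa\le S_{aa}\le1$, Eq. (2) gives

$$2\kappa L\le\tau^2\le2L.\tag{5}$$

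With Lemma 2, this shows that $M_*$ has order $KL$. In particular, $K+\log N=o(M_*)$ and $M_*=o(N)$. By monotonicity, it suffices to take $M$ to be $(1\pm\epsilon)M_*$, suitably rounded. We apply the propositions conditionally on the signal.

*Above the threshold.* Write $\mathbf R=\boldsymbol\Lambda\boldsymbol\Lambda^\top$, where $\boldsymbol\Lambda$ has $r$ columns. In law, $\mathbf H=\mathbf H_1+\mathbf G\boldsymbol\Lambda^\top$, where $\mathbf H_1$ has independent $\mathcal N(0,\mathbf S)$ rows and $\mathbf G$ is an independent standard Gaussian $M\times r$ matrix. Project the measurements onto the orthogonal complement of the columns of $\mathbf G$. This can only enlarge the kernel, and it leaves $M-r\sim(1+\epsilon)M_*$ independent $\mathcal N(0,\mathbf S)$ rows.

Fix $\delta\in(0,\frac15)$ with $(1+\epsilon)(1-\delta)^2(1-5\delta)^2>1$. Take $t=\tau/(1-\delta)$, and take $\mathbf z$ from Lemma 2. The hypotheses of Proposition 2 hold with probability tending to one. We split the sum $\sum_{a\notin A}e^{-t_a^2/2}$ into two parts.

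1. If $|z_a|\le\delta$, then $t_a\ge\tau/\sqrt{S_{aa}}$. By (2), these terms contribute at most $K$.
2. There are at most $\|\mathbf z\|_2^2/\delta^2\le\beta Q/\delta^2=K\rho^{-o(1)}$ other terms. Each is at most $e^{-\kappa^2\tau^2/2}\le\rho^{\kappa^3}$, so they contribute $o(K)$.

The sum is $o(M)$, and the probability of failure tends to zero.

*Below the threshold.* Fix $\theta,\theta',\delta\in(0,1)$ with $\theta>1-\epsilon$ and $\theta/(1-\delta)<\theta'$. Take $t^2=\theta\tau^2$. By Lemma 2, the first term in Proposition 1 tends to zero. It remains to obtain $F\gg KL^2$, since $M\log(2eN/M)=O(KL^2)$.

Say that a nonempty set $U$ *blocks* $a$ if $\sum_{b\in U}S_{ab}^2>\delta\kappa^2$. It blocks its own members. Since $\sum_aS_{ab}^2\le\beta S_{bb}\le\beta$, it blocks fewer than $m|U|$ indices, where $m=\lceil\beta/(\delta\kappa^2)\rceil$. If $a$ is not blocked, then (3) and $\mathbf D\succeq\mathbf S$ give

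$$v(a|U)\ge S_{aa}-\mathbf S_{aU}\mathbf S_U^{-1}\mathbf S_{Ua}\ge S_{aa}-\delta\kappa\ge(1-\delta)S_{aa}.$$

Because $\log\Phi(x)\sim-x^2/2$ as $x\to\infty$, it follows for large $\tau$, uniformly in such $a$ and $U$, that

$$2\Phi\big(t/\sqrt{v(a|U)}\big)\ge p_a:=e^{-\theta'\tau^2/2S_{aa}}.$$

Label the indices so that $p_1\ge p_2\ge\cdots$, and set $p_a=0$ for $a>N$. Start from any $M$-set. Whenever the current set has size $j$ with $jm\le N$, add an index $a\le jm$ that it does not block. Proposition 1 then applies with

$$F=\sum_{j\ge M}p_{jm}\ge\frac1m\sum_ap_a-M\ge\frac Km\,\rho^{-\kappa(1-\theta')}-M.$$

The last step uses (2), (5) and $S_{aa}\le1$. Since $m=\rho^{-o(1)}$, we have $F\gg KL^2$. ∎

*Proof of Corollary 1.* We have $\psi_K\ge1$ because $(\mathbf D_A^{-1})_{aa}\ge1/D_{aa}=1$. If $S_{aa}=1$ for at least $\lambda N$ indices, then (2) gives $2L+2\log\lambda\le\tau^2\le2L$. Also $\log(N/M_*)=L-O(\log L)$. For the last assertion, take $\mathbf S=\mathbf D$. ∎

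*Proof of Theorem 2.* The bounds on $\psi_K$ follow from $1\le(\mathbf D_A^{-1})_{aa}\le1/\kappa$. For success, apply Proposition 2 with $\mathbf S=\mathbf D$, $\mathbf z=\mathbf s$, $t^2=2L$ and $\delta$ small. Here $Q\le K/\kappa$ and $\sum_{a\notin A}e^{-t_a^2/2}\le K$.

For failure, take $M=\lfloor(1-\epsilon)2\kappa KL\rfloor$ and $t^2=2\theta\kappa L$, with $1-\epsilon<\theta<1$. Given $A$, the variable $\mathbf s_A^\top\mathbf D_A^{-1}\mathbf s_A$ has mean at least $K$ and variance at most $2\operatorname{tr}\mathbf D_A^{-2}\le2K/\kappa^2$. So the first term in Proposition 1 tends to zero. By (3), every conditional variance is at least $\kappa$. Listing all indices outside $U$ gives

$$F=2(N-M)\Phi(\sqrt{2\theta L})=K\rho^{\theta-1+o(1)}\gg KL^2.\qquad∎$$

We finish with three examples. The first two are those of [1].

*Toeplitz correlations.* Let $D_{ab}=c^{|a-b|}$ with $0\le c<1$ fixed. The eigenvalues lie between $(1-c)/(1+c)$ and its reciprocal, so Corollary 1 proves (1). This is a leading-order statement. It does not resolve the $O(\rho)$ correction to $\psi_K$ computed in [1].

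*Equal correlations.* Let $\mathbf D=(1-\eta)\mathbf I+\eta\mathbf{11}^\top$ with $0<\eta<1$. Dividing $\mathbf D$ by $1-\eta$ does not affect recovery, and it gives the identity plus a positive semidefinite matrix of rank one. Theorem 1 with $\mathbf S=\mathbf I$ yields

$$M_*\sim2K\log(N/K),\qquad\psi_K(\mathbf D)\sim\frac1{1-\eta}.$$

Thus (1) overestimates the threshold by the factor $1/(1-\eta)$. The argument allows $\eta\to1$, so without a lower bound on the spectrum even the order of magnitude in (1) can be wrong. The discrepancy arises in [1, Eq. (24)], which counts false positives using the full variance $D_{aa}$. The shared part of that variance can be removed at the cost of one measurement.

*A mixed design.* Let half of the variables be independent, and let the other half form a separate block with equal correlations $\eta$, for a fixed $\eta\in(0,1)$. Take $\mathbf S$ diagonal, with entries $1$ on the first half and $1-\eta$ on the second. Corollary 1 applies, and (1) holds with

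$$\psi_K(\mathbf D)\to\frac12\Big(1+\frac1{1-\eta}\Big).$$

This limit can be any number greater than one, so correlations can raise the threshold by exactly the predicted factor.

## V. Conclusion

Under Assumption A, for random supports and signs in the very sparse limit, Basis Pursuit has its threshold at $\psi_K(\mathbf D)K\tau^2$. Below this value, a ball inside the hull of the signed columns supplies a descent direction. Above it, an annealed average excludes every descent direction. This proves the law of [1] for well-conditioned correlation matrices and for some matrices with $\psi_K$ bounded away from one. Equal correlations show that the law does not extend to all correlation matrices. Outside Assumption A, we have determined only the order of the required number of measurements, for unit diagonal and a spectrum bounded below.

## Appendix

*Proof of Lemma 2.* Put $\gamma=1-\kappa\ge\frac12$, $B=\beta/\kappa^2$ and $y_a=s_a/S_{aa}$. Then $\mathbf{Sy}=\mathbf s+\boldsymbol\nu$, where

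$$\nu_a=\sum_{b\ne a}Y_{ab},\qquad Y_{ab}=\frac{S_{ab}}{S_{bb}}s_b,\qquad|Y_{ab}|\le\gamma,\qquad\sum_b\frac{S_{ab}^2}{S_{bb}^2}\le B.$$

Let $z_a=s_a$ on $A$. Off $A$, let $z_a$ be $\nu_a$ clipped to $[-\gamma,\gamma]$. We first show that $\mathbf d=\mathbf z-\mathbf{Sy}$ is small.

Two distinct indices both lie in $A$ with probability at most $\rho^2$. On $A$ we have $d_a=-\nu_a$, so averaging over the signs gives $E[d_a^2\,1_{a\in A}]\le\rho^2B$.

Off $A$ we have $|d_a|=(|\nu_a|-\gamma)_+\le(\nu_a^2-\gamma^2)_+$. With all sums over indices other than $a$, set

$$V=\sum_bY_{ab}^2,\qquad W=\sum_{b\ne b'}Y_{ab}^2Y_{ab'}^2.$$

Averaging over the signs gives $E[(\nu_a^2-V)^2\mid A]=2W$. Also $W\ge V^2-\gamma^2V$, which implies $(V-\gamma^2)_+^2\le W$. Hence

$$E[d_a^2\,1_{a\notin A}]\le2E(\nu_a^2-V)^2+2E(V-\gamma^2)_+^2\le6EW\le6\rho^2B^2.$$

Summing over $a$, we obtain $E\|\mathbf d\|_2^2\le7K\rho B^2=o(K)$.

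From $\mathbf z=\mathbf{Sy}+\mathbf d$ and its restriction to $A$,

$$\mathbf z^\top\mathbf S^{-1}\mathbf z=\mathbf y^\top\mathbf s+\mathbf y^\top\mathbf d+\mathbf d^\top\mathbf S^{-1}\mathbf d,\qquad\mathbf s_A^\top\mathbf S_A^{-1}\mathbf s_A=\mathbf y^\top\mathbf s+\mathbf s_A^\top\mathbf S_A^{-1}\mathbf d_A.$$

Since $\|\mathbf y\|_2\le\sqrt K/\kappa$ and $\mathbf S\succeq\kappa\mathbf I$, each term containing $\mathbf d$ has mean absolute value $o(K)$. The remaining term $\mathbf y^\top\mathbf s=\sum_{a\in A}S_{aa}^{-1}$ has variance at most $K/\kappa^2$. Its mean is $K\bar\psi$, where $\bar\psi=\frac1N\sum_aS_{aa}^{-1}\ge1$.

Finally, $\mathbf S_A^{-1}-\mathbf D_A^{-1}$ is positive semidefinite, with rank at most $r$ and norm at most $1/\kappa$. Its quadratic form at $\mathbf s_A$ is thus nonnegative, with mean at most $r/\kappa=o(K)$.

Both $\mathbf z^\top\mathbf S^{-1}\mathbf z$ and $\mathbf s_A^\top\mathbf D_A^{-1}\mathbf s_A$ therefore differ from $K\bar\psi$ by $o(K)$ in mean absolute value. The second has mean exactly $K\psi_K(\mathbf D)$. Hence $\psi_K(\mathbf D)=\bar\psi+o(1)$, and the lemma follows. ∎
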